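# Hybrid Algorithms without Half-Spaces for Equilibrium Problems and Fixed Points of Pseudocontractive Operators in Geodesic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yao, Shahzad and Yao approximated, in a Hilbert space, the nearest common solution of a pseudomonotone equilibrium problem and a fixed point problem for a Lipschitz pseudocontraction. We give an algorithm that does this in every complete CAT(0) space, and in every complete CAT(1) space whose distances are less than π/2. The operator need only be continuous and hemicontractive. The bifunction is convex and lower semicontinuous in its second argument, and continuous in its first argument uniformly for the second in bounded sets. Explicit geodesic interpolations replace the projections onto intersections of half-spaces. If pseudomonotonicity and hemicontractivity are weakened to the existence of a common Minty point, the iterates still converge strongly to a common solution. We also show that the classical shrinking projection scheme can diverge in a complete CAT(0) space, even for a nonexpansive operator.

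**Keywords:** equilibrium problem; pseudocontractive operator; CAT(κ) space; hybrid method; Minty solution; strong convergence

## 1. Introduction

Let $(X,d)$ be a complete CAT($\kappa$) space with $\kappa\in\{0,1\}$. When $\kappa=1$, we assume that $d(x,y)<\pi/2$ for all $x,y\in X$. The case $\kappa=0$ includes Hilbert spaces, Hadamard manifolds and spaces of phylogenetic trees [1,2]. Put

$$\psi(x,y)=\chi(d(x,y)),\qquad \chi(t)=\begin{cases}t^2,&\kappa=0,\\-2\log\cos t,&\kappa=1.\end{cases}$$

Let $C\subset X$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. The equilibrium problem [3] asks for a point of

$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$

We call $f$ *pseudomonotone on its solution set* if every $p\in EP(f,C)$ satisfies

$$f(y,p)\le0,\quad\forall y\in C.\tag{1}$$

An operator $S:C\to C$ is *hemicontractive* if every $p\in\operatorname{Fix}(S)$ satisfies

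$$\psi(Sy,p)\le\psi(y,p)+\psi(y,Sy),\quad\forall y\in C.\tag{2}$$

Nonexpansive operators are hemicontractive. For $\kappa=0$, so are the *pseudocontractive* operators, which are defined through the quasilinearization of [4] by

$$d^2(Sx,y)+d^2(x,Sy)\le2d^2(x,y)+d^2(x,Sx)+d^2(y,Sy),\quad\forall x,y\in C.$$

In a Hilbert space this is the usual definition. We write

$$\Omega=EP(f,C)\cap\operatorname{Fix}(S),\qquad M=\{p\in C: p\text{ satisfies (1) and (2)}\},$$

and call the elements of $M$ *common Minty points*.

Yao, Shahzad and Yao [5] studied $\Omega$ in a Hilbert space. From $x^k$ they compute a point $v^k$ by a linesearch, a subgradient step and an Ishikawa step. They then apply the shrinking projection rule of Takahashi, Takeuchi and Kubota [6]:

$$C_{k+1}=\{u\in C_k: d(v^k,u)\le d(x^k,u)\},\qquad x^{k+1}=P_{C_{k+1}}x^0.\tag{3}$$

Their Theorem 1 gives $x^k\to P_\Omega x^0$ when $\Omega\ne\emptyset$ and $S$ is a Lipschitz pseudocontraction. The bifunction is assumed to be jointly weakly continuous, convex in its second argument, and pseudomonotone on its solution set.

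For equilibrium problems in Hilbert spaces, pseudomonotonicity can be replaced by the existence of a point satisfying (1) [7–9]. Dinh, Thanh, Tuyen and Chen [10] have also removed joint weak continuity. These methods rely on half-spaces of a linear space.

In a curved space, the sets in (3) need not be convex. Kimura [11] and Kimura and Satô [12] carried (3) over to the real Hilbert ball and the Hilbert sphere, where this difficulty does not arise. In general CAT(0) spaces, Khatibzadeh and Mohebbi [13] and Iusem and Mohebbi [14] obtained strong convergence through Halpern regularization. They assume pseudomonotonicity and upper semicontinuity with respect to Δ-convergence, the analogue of weak convergence. The recent work [15] on strongly quasiconvex bifunctions also assumes pseudomonotonicity.

Our aim is to remove the linear structure from the theorem of [5], with no assumption on the shape of half-spaces.

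(i) We construct an algorithm that converges strongly to the nearest point of $\Omega$ in all the spaces above. Here $f$ is pseudomonotone on its solution set, $S$ is hemicontractive, and $\Omega\neq\emptyset$. The regularity assumptions (A1)–(A4) below involve no weak continuity, Lipschitz constant or compactness.

(ii) Under (A1)–(A4) and $M\ne\emptyset$ alone, the same algorithm converges strongly to a point of $\Omega$. We know of no earlier result of this kind in general CAT(0) spaces. For $\kappa=0$ and Lipschitz data, we also obtain residual bounds that do not depend on the space.

(iii) We show that the rule (3) can diverge in a complete CAT(0) space, for every choice of nearest points.

The method records inequalities of the form $\psi(v,p)+b\le\psi(x^0,p)$, valid for all $p\in M$, and merges them two at a time along geodesics. In a Euclidean space, our merge is the optimal averaging of quadratics of Drusvyatskiy, Fazel and Roy [16]. It plays the role of Haugazeau's projection onto two half-spaces [17]. The steps for $f$ adapt the linesearch of [18] and the projections onto sublevel sets of [14,19]. The step for $S$ is modeled on Ishikawa's [20]. The function $-\log\cos d$ was used for equilibrium problems in [21].

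Section 2 contains the geometric lemmas, Section 3 the algorithm and its analysis, and Section 4 the applications. Section 5 concludes.

## 2. Notations and Lemmas

Strong convergence means convergence in the metric $d$. Any two points $x,y\in X$ are joined by a unique geodesic $[x,y]$. Its point at distance $t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$, and it depends continuously on $(x,y,t)$ ([1], Proposition II.1.4). Convexity of sets and functions refers to these geodesics.

Let $m=(1-t)x\oplus ty$, $D=d(x,y)$, $\alpha=tD$ and $\beta=(1-t)D$. Comparison with the plane or the unit sphere gives, for all $q\in X$,

$$d^2(m,q)\le(1-t)d^2(x,q)+t\,d^2(y,q)-t(1-t)D^2\qquad(\kappa=0),\tag{4}$$

$$\sin D\,\cos d(m,q)\ge\sin\beta\,\cos d(x,q)+\sin\alpha\,\cos d(y,q)\qquad(\kappa=1).\tag{5}$$

The Taylor series of $\chi$ starts with $t^2$ and has nonnegative coefficients. Hence

$$d^2(x,y)\le\psi(x,y),\qquad\psi(x,m)\le t^2\psi(x,y).\tag{6}$$

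**Lemma 1.** *Let $m=(1-t)x\oplus ty$ and $q\in X$. Then:*

*(i) $\psi(m,q)\le(1-t)\psi(x,q)+t\psi(y,q)-t(1-t)d^2(x,y)$;*

*(ii) $\psi(m,q)\le\max\{\psi(x,q)-\psi(x,m),\ \psi(y,q)-\psi(y,m)\}$;*

*(iii) if $\psi(y,q)\le\psi(x,q)+\psi(x,y)$, then $\psi(m,q)\le\psi(x,q)+\psi(x,m)$.*

**Proof.** We may assume $D>0$. For $\kappa=0$, (i) is (4), and (iii) follows by substitution in (4). Part (ii) follows from (4) and $t(1-t)D^2=(1-t)\alpha^2+t\beta^2$.

Let $\kappa=1$. For $t=1/2$, (5) and the arithmetic–geometric mean inequality give

$$\cos(D/2)\cos d(m,q)\ge\sqrt{\cos d(x,q)\cos d(y,q)}.$$

Thus $\psi(m,q)+D^2/4\le\frac12\psi(x,q)+\frac12\psi(y,q)$. Along a unit speed geodesic $\gamma$, the continuous function $s\mapsto\psi(\gamma(s),q)-s^2$ is therefore midpoint convex, hence convex. This proves (i).

Since $\sin D=\sin\beta\cos\alpha+\sin\alpha\cos\beta$, (5) bounds $\cos d(m,q)$ from below by a convex combination of $\cos d(x,q)/\cos\alpha$ and $\cos d(y,q)/\cos\beta$. This proves (ii).

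The hypothesis of (iii) reads $\cos d(y,q)\ge\cos d(x,q)\cos D$. Insert it in (5) and use $\sin\beta+\sin\alpha\cos D=\sin D\cos\alpha$. We get $\cos d(m,q)\ge\cos d(x,q)\cos\alpha$, as required. □

**Lemma 2.** *Let $K\subset X$ be nonempty, closed and convex, and let $x\in X$.*

*(i) If $\varphi:K\to\mathbb R$ is convex and lower semicontinuous, then $F=\varphi+\psi(x,\cdot)$ has a unique minimizer $y$ on $K$, and $F(u)\ge F(y)+d^2(y,u)$ for all $u\in K$.*

*(ii) There is a unique point $P_Kx$ of $K$ nearest to $x$, and*

$$\psi(x,P_Kx)+\psi(P_Kx,p)\le\psi(x,p),\quad\forall p\in K.\tag{7}$$

**Proof.** (i) Fix $o\in K$ and $r>0$ such that $\varphi\ge\varphi(o)-1$ within distance $r$ of $o$. Convexity along geodesics from $o$ yields

$$\varphi(u)\ge\varphi(o)-1-d(o,u)/r,\quad\forall u\in K.\tag{8}$$

By (6), $F$ is bounded below. By Lemma 1(i) with $t=1/2$, a minimizing sequence is Cauchy, and its limit $y$ is a minimizer. For $t\in(0,1)$, Lemma 1(i) gives

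$$F(y)\le(1-t)F(y)+tF(u)-t(1-t)d^2(y,u).$$

Subtract $F(y)$, divide by $t$ and let $t\to0$. This gives the stated inequality, and hence uniqueness.

(ii) Taking $\varphi=0$ gives $y=P_Kx$. Let $p\in K\setminus\{y\}$ and $m\in[y,p]\setminus\{y\}$. By Lemma 1(ii),

$$\psi(x,y)\le\psi(x,m)\le\max\{\psi(x,y)-\psi(y,m),\ \psi(x,p)-\psi(p,m)\}.$$

The first entry of the maximum is less than $\psi(x,y)$. Hence $\psi(x,y)+\psi(p,m)\le\psi(x,p)$. Let $m\to y$. □

A *pair* is an element $(x,a)\in X\times\mathbb R$, and $a$ is its *level*. The *merge* $(m,c)$ of two pairs $(x,a)$ and $(v,b)$ is defined as follows.

- If $\psi(x,v)+b\le a$, then $(m,c)=(x,a)$.
- If $\psi(x,v)+a\le b$, then $(m,c)=(v,b)$.
- Otherwise, $m$ is the unique point of $[x,v]$ with $\psi(m,x)+a=\psi(m,v)+b$, and $c$ is this common value.

In the third case, with $D=d(x,v)$, the distance $s=d(x,m)$ is given by

$$s=\frac{D^2+b-a}{2D}\quad(\kappa=0),\qquad\tan s=\frac{e^{(b-a)/2}-\cos D}{\sin D}\quad(\kappa=1).\tag{9}$$

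**Lemma 3.** *The merge $(m,c)$ of $(x,a)$ and $(v,b)$ satisfies*

$$\psi(m,x)+a\le c,\qquad\psi(m,v)+b\le c,\tag{10}$$

$$\psi(m,q)+c\le\max\{\psi(x,q)+a,\ \psi(v,q)+b\},\quad\forall q\in X.\tag{11}$$

**Proof.** The first two cases are immediate. In the third, (10) holds with equalities, and (11) follows by adding $c$ to the inequality of Lemma 1(ii). □

## 3. Main Results

We work under the following conditions.

**Assumptions:**

- (A1) $X$ is as in Section 1, and $C\subset X$ is nonempty, closed and convex.
- (A2) For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
- (A3) For each $x\in C$ and each bounded $B\subset C$, $\sup_{y\in B}|f(z,y)-f(x,y)|\to0$ as $z\to x$ in $C$.
- (A4) $S:C\to C$ is continuous.

---

**Algorithm 1.** Choose $x^0\in X$.

**Step 1.** Start a list $\mathcal L$ with the single entry $(x^0,0)$. Put $x^1=P_Cx^0$, $a_1=\psi(x^0,x^1)$ and $k=1$.

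**Step 2.** Compute $y^k=\arg\min_{y\in C}\{f(x^k,y)+\psi(x^k,y)\}$. Let $\theta_k$ be the largest of $1,\frac12,\frac14,\dots$ for which $z^k=(1-\theta_k)x^k\oplus\theta_ky^k$ satisfies

$$f(z^k,y^k)\le\tfrac12f(x^k,y^k).\tag{12}$$

Let $u^k$ be the projection of $x^k$ onto $K_k=\{u\in C:f(z^k,u)\le0\}$.

**Step 3.** Let $\sigma_k$ be the largest of $1,\frac12,\frac14,\dots$ for which $w^k=(1-\sigma_k)x^k\oplus\sigma_kSx^k$ satisfies

$$\psi(x^k,Sw^k)-\psi(x^k,w^k)-\psi(w^k,Sw^k)\ge\tfrac{\sigma_k}{2}\psi(x^k,Sx^k).\tag{13}$$

**Step 4.** Append to $\mathcal L$, in this order, the pairs

$$(x^k,a_k),\qquad\big(u^k,\ a_k+\psi(x^k,u^k)\big),\qquad\big(Sw^k,\ a_k-\psi(x^k,w^k)-\psi(w^k,Sw^k)\big).\tag{14}$$

**Step 5.** Take $(x^k,a_k)$ as the running pair. Go through $\mathcal L$ from the last entry to the first, each time replacing the running pair by its merge with that entry. If $(x,a)$ is the result, put

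$$x^{k+1}=P_Cx,\qquad a_{k+1}=a+\psi(x,P_Cx).$$

**Step 6.** Increase $k$ by one and go to Step 2.

---

If $x^0\in C$, the running point never leaves $C$, and the projections $P_C$ can be omitted.

**Proposition 1.** *Algorithm 1 is well defined.*

**Proof.** Lemma 2 provides $y^k$. Comparison with $y=x^k$ gives

$$f(x^k,y^k)+\psi(x^k,y^k)\le0.\tag{15}$$

If $y^k=x^k$, then (12) holds with $\theta_k=1$. Otherwise $f(x^k,y^k)<0$, and (A3) shows that (12) holds for all small steps. The set $K_k$ is closed and convex and contains $z^k$, so $u^k$ exists.

For $x\in C$, $\sigma\in[0,1]$ and $w=(1-\sigma)x\oplus\sigma Sx$, put

$$\Gamma(x,\sigma)=\psi(x,Sw)-\psi(Sx,Sw)-\big(\sigma+\tfrac12\big)\psi(x,Sx).$$

By Lemma 1(i), $\psi(w,Sw)\le(1-\sigma)\psi(x,Sw)+\sigma\psi(Sx,Sw)$. By (6), $\psi(x,w)\le\sigma^2\psi(x,Sx)$. Therefore

$$\psi(x,Sw)-\psi(x,w)-\psi(w,Sw)-\tfrac\sigma2\psi(x,Sx)\ge\sigma\,\Gamma(x,\sigma).\tag{16}$$

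The function $\Gamma$ is continuous and $\Gamma(x,0)=\frac12\psi(x,Sx)$. So (13) holds for all small steps if $Sx^k\ne x^k$. It holds trivially if $Sx^k=x^k$. □

Call a pair $(v,b)$ *valid* if $\psi(v,p)+b\le\psi(x^0,p)$ for all $p\in M$.

**Proposition 2.** *All entries of $\mathcal L$ are valid. In particular,*

$$\psi(x^k,p)+a_k\le\psi(x^0,p),\quad\forall p\in M,\ k\ge1.\tag{17}$$

**Proof.** By (11), the merge of two valid pairs is valid. By (7), if $(x,a)$ is valid and $K\supset M$ is nonempty, closed and convex, then $(P_Kx,\ a+\psi(x,P_Kx))$ is valid. Since $(x^0,0)$ is valid, so is $(x^1,a_1)$.

Suppose that $(x^k,a_k)$ and all earlier entries are valid. By (1), $M\subset K_k$, so the second pair in (14) is valid. For $p\in M$, (2) at $x^k$ and Lemma 1(iii) give $\psi(w^k,p)\le\psi(x^k,p)+\psi(x^k,w^k)$. Applying (2) at $w^k$, we obtain

$$\psi(Sw^k,p)\le\psi(x^k,p)+\psi(x^k,w^k)+\psi(w^k,Sw^k).$$

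Thus the third pair in (14) is valid. Step 5 then produces a valid pair $(x^{k+1},a_{k+1})$. □

**Proposition 3.** *The sequence $\{a_k\}$ is nondecreasing. If its limit $a^*$ is finite, then $\{x^k\}$ converges strongly to some $x^*\in C$, and*

$$\psi(x^*,v)+b\le a^*\quad\text{for every pair }(v,b)\text{ ever placed in }\mathcal L.\tag{18}$$

**Proof.** Each operation in Step 5 changes the running pair $(x,a)$ into a pair $(x',a')$ with

$$d^2(x,x')\le\psi(x,x')\le a'-a.$$

For a merge this follows from (10), and for the final projection it holds by definition. Hence the level never decreases, and each operation of iteration $k$ moves the running point by at most $\sqrt{a_{k+1}-a_k}$.

Let $a^*<\infty$, and let $(v,b)$ be the $i$th entry of the list. For large $k$, let $m^k$ be the running point just after the merge with this entry in iteration $k$. Only $i-1$ merges and one projection follow it. Using (10), we get

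$$\psi(m^k,v)+b\le a^*,\qquad d(m^k,x^{k+1})\le i\sqrt{a_{k+1}-a_k}\to0\quad(k\to\infty).\tag{19}$$

For the entry $(x^j,a_j)$, (19) and (6) give

$$\limsup_{k\to\infty}d(x^k,x^j)\le\sqrt{a^*-a_j}.$$

Consequently $\limsup_{k,l\to\infty}d(x^k,x^l)\le2\sqrt{a^*-a_j}$ for every $j$. So $\{x^k\}$ is Cauchy and has a limit $x^*\in C$. For an arbitrary entry, (19) now gives $m^k\to x^*$, and (18) follows. □

**Proposition 4.** *If $a^*<\infty$, then $x^*\in\Omega$.*

**Proof.** *Part 1: $x^*\in\operatorname{Fix}(S)$.* Suppose that $Sx^*\ne x^*$. Then $\Gamma$ is positive near $(x^*,0)$, so by (16) the steps $\sigma_k$ are bounded away from zero. Along a subsequence, $\sigma_k=\sigma>0$ is constant and $w^k\to w=(1-\sigma)x^*\oplus\sigma Sx^*$. Apply (18) to the third pair in (14):

$$\psi(x^*,Sw^k)-\psi(x^k,w^k)-\psi(w^k,Sw^k)\le a^*-a_k.$$

In the limit, $\psi(x^*,Sw)-\psi(x^*,w)-\psi(w,Sw)\le0$. By (13), the same quantity is at least $\frac\sigma2\psi(x^*,Sx^*)>0$, a contradiction.

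*Part 2: $\{y^k\}$ converges.* Put

$$F_k=f(x^k,\cdot)+\psi(x^k,\cdot),\qquad F_*=f(x^*,\cdot)+\psi(x^*,\cdot),$$

and let $y^*$ minimize $F_*$ on $C$. Choose $r>0$ such that $f(x^*,\cdot)\ge-1$ within distance $2r$ of $x^*$. By (A3), for large $k$ we have $f(x^k,\cdot)\ge-2$ within distance $r$ of $x^k$. As in (8), it follows that $f(x^k,u)\ge-2-2d(x^k,u)/r$ for all $u\in C$. By (15),

$$d^2(x^k,y^k)\le\psi(x^k,y^k)\le2+2d(x^k,y^k)/r.$$

Thus $\{y^k\}$ and $\{\psi(x^k,y^k)\}$ are bounded. In particular, $d(x^k,y^k)$ stays in a compact subinterval of the domain of $\chi$, which is $[0,\infty)$ or $[0,\pi/2)$. Hence $\psi(x^*,y^k)-\psi(x^k,y^k)\to0$. Together with (A3), this gives $F_*(y^k)-F_k(y^k)\to0$. By Lemma 2(i),

$$d^2(y^k,y^*)\le F_*(y^k)-F_*(y^*)\le\big[F_*(y^k)-F_k(y^k)\big]+\big[F_k(y^*)-F_*(y^*)\big]\to0.$$

*Part 3: $x^*\in EP(f,C)$.* Suppose that $f(x^*,y)<0$ for some $y\in C$. By (A2) and (6),

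$$F_*((1-t)x^*\oplus ty)\le tf(x^*,y)+t^2\psi(x^*,y)<0$$

for small $t>0$. So $F_*(y^*)=-2\delta$ with $\delta>0$. For large $k$,

$$f(x^k,y^k)\le F_k(y^k)\le F_k(y^*)\le-\delta.\tag{20}$$

By (A3), there is $\eta>0$ such that $|f(z,y^k)-f(x^*,y^k)|\le\delta/4$ for all $k$ and all $z\in C$ with $d(z,x^*)\le\eta$. Choose $\theta_0\in\{1,\frac12,\frac14,\dots\}$ so small that, for large $k$, both $x^k$ and $z=(1-\theta_0)x^k\oplus\theta_0y^k$ lie within distance $\eta$ of $x^*$. For such $k$, (20) gives

$$f(z,y^k)\le f(x^k,y^k)+\delta/2\le\tfrac12f(x^k,y^k).$$

Hence $\theta_k\ge\theta_0$. Along a subsequence, $\theta_k=\theta>0$ is constant and $z^k\to z^*=(1-\theta)x^*\oplus\theta y^*$.

Applying (18) to the second pair in (14) gives $\psi(x^*,u^k)\le a^*-a_k$, so $u^k\to x^*$. Lower semicontinuity, (A3), (12) and (20) now give, along the subsequence,

$$f(z^*,x^*)\le\liminf f(z^k,u^k)\le0,\qquad f(z^*,y^*)\le\liminf f(z^k,y^k)\le-\delta/2.$$

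By convexity, $0=f(z^*,z^*)\le-\theta\delta/2$, a contradiction. □

**Theorem 1.** *Assume (A1)–(A4), and let $\{(x^k,a_k)\}$ be generated by Algorithm 1.*

*(i) If $M\ne\emptyset$, then $\{x^k\}$ converges strongly to a point $x^*\in EP(f,C)\cap\operatorname{Fix}(S)$, and*

$$\psi(x^0,x^*)+\psi(x^*,p)\le\psi(x^0,p),\quad\forall p\in M.\tag{21}$$

*(ii) Let $f$ be pseudomonotone on its solution set and let $S$ be hemicontractive. If $\Omega\ne\emptyset$, then $\Omega$ has a unique point $P_\Omega x^0$ nearest to $x^0$, and $x^k\to P_\Omega x^0$ strongly. If $\Omega=\emptyset$, then $a_k\to\infty$.*

**Proof.** (i) By (17), $a^*<\infty$. Propositions 3 and 4 give $x^k\to x^*\in\Omega$. Passing to the limit in (17) yields $\psi(x^*,p)+a^*\le\psi(x^0,p)$. Applying (18) to the entry $(x^0,0)$ yields $\psi(x^0,x^*)\le a^*$. Together these prove (21).

(ii) The hypotheses give $\Omega\subset M$. If $\Omega\ne\emptyset$, part (i) applies, and (21) shows that every $p\in\Omega\setminus\{x^*\}$ is farther from $x^0$ than $x^*$ is. If $\Omega=\emptyset$, Proposition 4 excludes $a^*<\infty$. □

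For Lipschitz data, the growth of $a_k$ controls the residuals. Let $\kappa=0$ and put

$$g(x)=-\min_{y\in C}\{f(x,y)+d^2(x,y)\}\ge0.$$

The first lines of Part 3 above show that $g(x)=0$ exactly when $x\in EP(f,C)$.

**Theorem 2.** *Assume (A1)–(A4), $\kappa=0$ and $M\ne\emptyset$. Put $R=\operatorname{dist}(x^0,M)$.*

*(i) If $S$ is $L$-Lipschitz, then $\sum_{k\ge1}d^2(x^k,Sx^k)\le16(9L+4)^2R^2$.*

*(ii) If $f$ is $G$-Lipschitz in each argument, then $\sum_{k\ge1}g(x^k)^3\le64G^4R^2$.*

**Proof.** By (17), $\sum_k(a_{k+1}-a_k)\le R^2$. Fix $k$ and drop it from the notation.

(i) Assume $r=d(x,Sx)>0$. For a trial step $\sigma$ we have $e=d(Sx,Sw)\le L\sigma r$. Hence

$$\Gamma(x,\sigma)\ge(r-e)^2-e^2-\big(\sigma+\tfrac12\big)r^2\ge\big(\tfrac12-(2L+1)\sigma\big)r^2.$$

By (16), the accepted step satisfies $\sigma\ge1/(8L+4)$.

The first merge in Step 5 is that of $(x,a)$ with the third pair $(Sw,b)$ in (14). Put $D=d(x,Sw)\le(1+L\sigma)r$. We have $b\le a$, and (13) says that $D^2+b-a\ge\sigma r^2/2$. So the third case of the merge occurs. It raises the level by $s^2$, where by (9)

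$$s\ge\frac{\sigma r}{4(1+L\sigma)}\ge\frac r{4(9L+4)}.$$

Summing over $k$ proves (i).

(ii) Assume $g(x)>0$, and put $\phi=-f(x,y)$ and $\rho=d(x,y)$. Then $g(x)\le\phi$ and $0<\rho^2\le\phi\le G\rho$. Since $f(z,y)\le-\phi+G\theta\rho$, the test (12) holds whenever $\theta\le\phi/(2G\rho)$. Thus the accepted step satisfies $\theta\ge\phi/(4G\rho)$.

Convexity gives $0=f(z,z)\le(1-\theta)f(z,x)-\theta\phi/2$, so $f(z,x)\ge\theta\phi/2$. Since $f(z,u)\le0$,

$$d(x,u)\ge\frac{\theta\phi}{2G}\ge\frac{\phi^2}{8G^2\rho}\ge\frac{g(x)^{3/2}}{8G^2}.$$

By (10), $a_{k+1}$ is at least the level $a_k+d^2(x,u)$ of the second pair in (14). Summing over $k$ proves (ii). □

The next example shows why the rule (3) had to be replaced. In a Hilbert space, that rule with $v^k=Sx^k$ converges strongly for every nonexpansive $S$ having a fixed point [6].

**Example 1.** *There are a complete CAT(0) space $X$, a point $x^0$ and a nonexpansive $S:X\to X$ with exactly one fixed point, such that the following holds. Run (3) with $C_0=X$ and $v^k=Sx^k$, taking for $x^{k+1}$ any point of $C_{k+1}$ nearest to $x^0$. Such points always exist, but $\{x^k\}$ has no convergent subsequence.*

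**Proof.** In the plane with coordinates $(\xi,\eta)$, let $E_0=\{\eta\le\xi/2\}$. Let $E_1,E_2,\dots$ be copies of $\{\eta\ge\xi/2\}$. Glue all these half-planes along the line $\eta=\xi/2$. The resulting space $X$ is the product of a complete metric tree and a line, so it is a complete CAT(0) space. The distance from a point of $E_0$ to any point of $X$ is the Euclidean distance between their coordinates.

Let $x^0=(0,0)$ and $q=(9/5,9/10)$. Let $\gamma:[0,\tau]\to E_0$ be the unit speed polygonal path from $(2,0)$ through $(2,1)$ to $q$. Its length is $\tau=1+\sqrt5/10<\sqrt2$. Define

$$Sx=\gamma\big(\min\{d(x^0,x),\tau\}\big).$$

This operator is nonexpansive. Every point of $\gamma$ is at distance at least $2$ from $x^0$ and is therefore mapped to $q$. Hence $\operatorname{Fix}(S)=\{q\}$.

Since $Sx^0=(2,0)$, we have $C_1=\{\xi\ge1\}$ and $x^1=(1,0)$. Next, $Sx^1=(2,1)$, so $C_2=\{\xi\ge1,\ \xi+\eta\ge2\}$. The points of $C_2$ nearest to $x^0$ are exactly the copies $e_j\in E_j$, $j\geq1$, of $(1,1)$. They satisfy $Se_j=q$ and

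$$d^2(q,e_j)=\frac{13}{20}<\frac45=d^2(e_i,e_j)\qquad(i\ne j).$$

So the cut made at $e_i$ removes $e_i$ and retains every other $e_j$. By induction, for $k\ge2$ the nearest points of $C_k$ are exactly the $e_j$ not yet chosen. The points $x^2,x^3,\dots$ are therefore at mutual distance $2/\sqrt5$. □

## 4. Applications

We first return to Hilbert spaces.

**Corollary 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space. Let $f$ satisfy (A2) and (A3) and be pseudomonotone on its solution set. Let $S:C\to C$ be a continuous pseudocontraction, and let $\Omega\ne\emptyset$. Then Algorithm 1 converges strongly to $P_\Omega x^0$. These hypotheses hold under the assumptions of Theorem 1 in [5].*

**Proof.** The convergence follows from Theorem 1(ii). For the last assertion, only (A3) needs to be checked. If it fails, there are $z_n\to x$ and a bounded sequence $\{y_n\}$ in $C$ with $|f(z_n,y_n)-f(x,y_n)|\ge\varepsilon>0$. A subsequence of $\{y_n\}$ converges weakly to some $y\in C$. By joint weak continuity, both terms tend to $f(x,y)$ along it, a contradiction. □

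Now let $X$ be a Hadamard manifold, so that $\psi=d^2$. Let $V$ be a continuous vector field on $C$, and put

$$f(x,y)=\langle V(x),\exp_x^{-1}y\rangle.\tag{22}$$

Then $EP(f,C)$ is the solution set $VI(V,C)$ of Németh's variational inequality [22]. The function (22) is in general not convex in $y$ (see [23]), so Theorem 1 does not apply directly. Valid pairs can still be produced when the curvature is bounded below.

After rescaling, suppose that the sectional curvature is at least $-1$. Zhang and Sra [24] proved that a geodesic triangle with sides $\ell_0,\ell_1,\ell_2$, and angle $A$ opposite $\ell_0$, then satisfies

$$\ell_0^2\le(\ell_2\coth\ell_2)\,\ell_1^2+\ell_2^2-2\ell_1\ell_2\cos A.\tag{23}$$

Suppose also that $\operatorname{diam}C\le D$ for some finite $D>0$, and put $\zeta=D\coth D$.

---

**Algorithm 2.** Proceed as in Algorithm 1, with two changes.

**Step 2.** Put $(v_0,b_0)=(x^k,a_k)$. For $n=0,\dots,k-1$, compute

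$$v_{n+1}=P_C\exp_{v_n}\!\big(-V(v_n)/k\big),\qquad b_{n+1}=b_n-\zeta\|V(v_n)\|^2/k^2.$$

**Step 4.** Replace the second pair in (14) by the pairs $(v_1,b_1),\dots,(v_k,b_k)$.

---

**Theorem 3.** *Let $X$ be a Hadamard manifold with sectional curvature at least $-1$, and let $C$ be nonempty, closed and convex with $\operatorname{diam}C\le D$. Let $V$ and $S:C\to C$ be continuous, and define $f$ by (22). If $M\ne\emptyset$, then Algorithm 2 converges to a point $x^*\in VI(V,C)\cap\operatorname{Fix}(S)$ satisfying (21). If, in addition, $f$ is pseudomonotone on its solution set and $S$ is hemicontractive, then $x^*$ is the common solution nearest to $x^0$.*

**Proof.** By (23) and (7), for every $y\in C$,

$$d^2(v_{n+1},y)+b_{n+1}\le d^2(v_n,y)+b_n+\frac2kf(v_n,y).\tag{24}$$

Taking $y\in M$ shows that the new pairs are valid, so Proposition 2 remains true. The proof of Proposition 3 and Part 1 of the proof of Proposition 4 do not use the replaced pair. Hence $x^k\to x^*\in\operatorname{Fix}(S)$, and (18) holds. Inequality (21) follows as before.

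Suppose that $f(x^*,y)<0$ for some $y\in C$. Choose $r,\delta,G>0$ such that $f(z,y)\le-\delta$ and $\|V(z)\|\le G$ for all $z\in C$ with $d(z,x^*)\le r$. Put

$$\varepsilon_k=a^*-a_k+\zeta G^2/k,$$

and take $k$ so large that $\varepsilon_k\le r^2$. If $n\le k$ and $v_0,\dots,v_{n-1}$ lie within distance $r$ of $x^*$, then $b_n\ge a_k-\zeta G^2/k$. By (18), $d^2(x^*,v_n)\le\varepsilon_k$. By induction, this bound holds for all $0\le n\le k$. Summing (24) gives

$$d^2(v_k,y)\le d^2(x^k,y)+\zeta G^2/k-2\delta.$$

As $k\to\infty$, both squared distances tend to $d^2(x^*,y)$, a contradiction. Thus $x^*\in VI(V,C)$. The last assertion follows from (21) as in Theorem 1(ii). □

## 5. Conclusions

The conclusion of the main theorem of [5] can be reached without a linear structure. Under (A1)–(A4), Algorithm 1 finds the nearest common solution, whenever one exists, for a pseudomonotone bifunction and a hemicontractive operator. It does so in every complete CAT(0) space and in every complete CAT(1) space with distances less than $\pi/2$. A common Minty point is enough for strong convergence to some common solution. The shrinking projection rule itself does not extend this far, as Example 1 shows.

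Algorithm 1 solves two convex subproblems per iteration, in addition to the projection onto $C$, and performs $3k+1$ explicit merges at iteration $k$. Theorem 3 requires a bounded feasible set and a lower curvature bound. We leave open whether these two requirements can be removed.
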